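# LADDER: The Minimax Checkpoint–Accuracy Trade-off in Co-Evolved Difficulty Estimation under Diffusive Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Difficulty-aware reinforcement learning needs the current policy's failure rate on each prompt, preferably from the rollouts that trained that policy. We determine how accurately this can be done in the worst case. In our model, the trainer may depend arbitrarily on past rollouts, and policies $k<L$ steps apart are within $\chi^2$-divergence $k/L$, for a known $L$. The estimator sees only the training rollouts, their rewards, and their likelihoods under the current policy and $m$ stored checkpoints.

For every fixed $m$, with the storage schedule fixed in advance, the minimax mean squared error at the worst step after a warm-up is $\Theta(L^{-(m+1)/(m+2)})$. Data-dependent schedules cannot improve the exponent if accuracy is required at all those steps simultaneously. With unlimited storage the minimax error is $\Theta(L^{-1}\log L)$, and $O(\log L)$ checkpoints attain it. For unlimited storage we also find the minimax error under every drift profile, up to universal constants. Finally, for selection among $N\le L$ prompts over $T\ge L$ steps, $O(\log L)$ checkpoints give regret $\widetilde O(T\sqrt{N/L})$ against an oracle that knows all current difficulties. This is optimal up to logarithms, while replay alone has worst-case regret $\Omega(T(N/L)^{1/4})$.

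## 1 Introduction

In reinforcement learning (RL) with binary rewards, a prompt is most useful when the policy sometimes solves it and sometimes fails. Selecting such prompts requires tracking a failure rate that changes during training. Zhou et al. [1] show that common difficulty estimators degrade under this drift. Their method, DARE, rescores buffered rollouts under the current policy and applies self-normalized importance sampling (SNIS). Their work raises a basic question: *how well can difficulty be tracked without generating additional rollouts, and what must be stored to do so?*

Existing theory leaves three gaps.

- ❶ *The policy is trained on the buffer.* The guarantee in [1] treats buffered rollouts as independent draws from their behavior policies, conditionally on the current policy. Training breaks this assumption [3, 4].
- ❷ *Valid reuse can require a great deal of memory.* The cram method [2] evaluates each policy update on later data. It stores every past policy, and its analysis requires the policy to stabilize.
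- ❸ *One-step drift bounds lose accuracy.* Guarantees in terms of path length [5] ignore cancellation between successive updates.

We address these gaps for *diffusive drift*, where $k<L$ steps move the policy by at most $k/L$ in $\chi^2$-divergence. The deciding resource is the number of past policies held at the same time.

| Stored checkpoints | Minimax mean squared error |
|---|---|
| $0$ (unlimited replay buffer) | $\Theta(L^{-1/2})$ |
| $1$ | $\Theta(L^{-2/3})$ |
| any fixed $m$ | $\Theta_m(L^{-(m+1)/(m+2)})$ |
| $O(\log L)$, or all of them | $\Theta(L^{-1}\log L)$ |

*Table 1: Error at the worst step $t>L$, in the access model of Section 2, for storage schedules fixed in advance.*

Our contributions, all in that access model, are as follows.

1. **The checkpoint–accuracy trade-off.** We prove matching bounds for every fixed $m$ (Theorem 4.1). The main work is a lower bound against every storage schedule. For error measured uniformly over time, it also covers data-dependent schedules, with a logarithmic loss.
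2. **The error with unlimited memory.** If the last $k$ steps have drift at most $D_k$, capped at $1$, the minimax mean squared error is of order $\sum_k D_k/(k(k+1))$ (Theorem 4.2). The policy need not converge.
3. **Near-optimal data selection.** Under diffusive drift, logarithmically many checkpoints shared by all prompts give minimax selection regret up to logarithms. Replay alone is polynomially worse in $L/N$ (Theorem 4.3).

## 2 Preliminary Investigation

**Setting.** Fix a prompt, and let $Y(o)\in\{0,1\}$ indicate that response $o$ is wrong. At step $t=1,2,\dots$, a trainer chooses a policy $\pi_t$, which is a density on the response space. A rollout $O_t\sim\pi_t$ is then drawn, and $Y(O_t)$ is revealed. The current difficulty is
$$d_t=\mathbb E_{O\sim\pi_t}[Y(O)].$$
The trainer may depend on the whole past. It may also have side information about $Y$, as it would from pretraining or from other prompts. An *instance* consists of a response space, a verifier $Y$ and a trainer. We write $\mathcal F_t$ for the history just before $O_t$ is drawn.

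**Drift.** For an integer $L\ge2$, the class $\mathcal D_L$ consists of the instances in which, almost surely,
$$\chi^2(\pi_s\|\pi_t)\le |s-t|/L\qquad\text{whenever }|s-t|<L.\tag{1}$$
Thus $L$ counts rollouts per unit of drift. The linear growth in (1) is that of a random walk, and the class also contains steady motion with $\chi^2\le(|s-t|/L)^2$. The population version of the effective-sample-size ratio monitored in [1] is $1/(1+\chi^2)$. By Cauchy–Schwarz, $(d_s-d_t)^2\le\chi^2(\pi_s\|\pi_t)$.

**Estimators with $m$ checkpoints.** At step $t$ the estimator holds the policies indexed by a set $H_t$, where $H_0=\emptyset$ and
$$t\in H_t\subseteq H_{t-1}\cup\{t\},\qquad |H_t|\le m+1.\tag{2}$$
It chooses $H_t$ and reports $\hat d_t$ before $O_t$ is drawn. Throughout step $t$ it may evaluate $\pi_a(O_u)$ for any $a\in H_t$ and any rollout drawn so far, including $O_t$ once it arrives. It has no other access to the policies.

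The estimator knows the drift bound, may randomize, and may keep all rollouts, rewards and scores forever. The sequence $(H_t)$ is its *schedule*. We call the case $m=0$ *replay*. It includes the SNIS rule of [1], with any clipping level and any buffer size.

**Replay is accurate when the policy ignores its rollouts.** Suppose the policies satisfy (1) and are fixed in advance. For $t>L$, average $Y(O_u)\pi_t(O_u)/\pi_u(O_u)$ over the last $L-1$ rollouts. The terms are independent, with mean $d_t$ and second moment at most $2$. The mean squared error is therefore at most $2/(L-1)$.

**Training invalidates only one direction of scoring.** Once $\pi_t$ depends on $O_u$, the ratio $\pi_t(O_u)/\pi_u(O_u)$ need not describe what happened to unseen responses. An *earlier* policy cannot depend on $O_u$. Scoring a new rollout under an old checkpoint therefore remains valid for every trainer.

## 3 Method

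LADDER writes the current difficulty as a telescoping sum over checkpoints of increasing age. Each difference is estimated from rollouts drawn after both of its checkpoints were created. Evaluating differences on later data is the idea behind cramming [2], and geometric levels are familiar from [6–9].

### 3.1 Backward Differences

For $a,b\le u$, define
$$X_u(a,b)=\frac{\pi_a(O_u)-\pi_b(O_u)}{\pi_u(O_u)}\,Y(O_u).$$
We also allow $b=\bot$, with $\pi_\bot=0$ and $d_\bot=0$. Whenever the divergences below are finite,
$$\mathbb E[X_u(a,b)\mid\mathcal F_u]=d_a-d_b,\qquad
\mathbb E[X_u(a,b)^2\mid\mathcal F_u]\le
\begin{cases}2\chi^2(\pi_a\|\pi_u)+2\chi^2(\pi_b\|\pi_u),&b\ne\bot,\\ 1+\chi^2(\pi_a\|\pi_u),&b=\bot.\end{cases}\tag{3}$$
Consider $n$ such terms with second-moment bound $\sigma^2$, and let $\lambda>0$ be a confidence parameter. Their *clipped average* is their average after each is clipped to $[-\sigma\sqrt{n/\lambda},\,\sigma\sqrt{n/\lambda}]$.

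### 3.2 Nested Ladder with $m$ Checkpoints

Let $\rho=\lceil L^{1/(m+2)}\rceil$ and $\ell_j=\rho^{j+1}$ for $0\le j\le m$. For $1\le j\le m$, let $a_j(u)$ be the largest multiple of $\ell_j$ strictly below $u$. When positive, these are the checkpoints stored at step $u$. Put $a_0(u)=u$ and $a_{m+1}(u)=\bot$. For a multiple $s$ of $\ell_j$, define the *rung*
$$R_j(s)=\frac1{\ell_j}\sum_{s-\ell_j<u\le s}X_u\big(a_j(u),a_{j+1}(u)\big).$$
For a multiple $s$ of $\rho$, let $J(s)$ be the largest $j\le m$ such that $\ell_j$ divides $s$. Set
$$A(s)=\sum_{j=0}^{J(s)}R_j(s)+A\big(a_{J(s)+1}(s)\big),\qquad A(\bot)=0.\tag{4}$$
At a step $t>L$, the estimate is $\hat d_t=A(s)$, where $s$ is the largest multiple of $\rho$ strictly below $t$. For $m=0$ this is a plain average of recent failures.

### 3.3 Dyadic Ladder

Fix a depth $J$. For each $0\le j\le J$, store the policies at the two most recent multiples of $2^j$. At step $t$, define
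$$t_j=2^j\big(\lfloor t/2^j\rfloor-1\big),\qquad\text{so that}\qquad 2^j\le t-t_j<2^{j+1}.\tag{5}$$
Checkpoint $t_j$ is held throughout $[t_j,t]$. Put $t_{-1}=t$ and $t_{J+1}=\bot$. The estimate is
$$\hat d_t=\sum_{j=0}^J\frac1{t_{j-1}-t_j}\sum_{t_j\le u<t_{j-1}}X_u(t_j,t_{j+1}).\tag{6}$$

### 3.4 Difficulty-Guided Data Selection

Now take $N$ prompts, each with a policy sequence satisfying (1). A stored checkpoint serves all prompts. At step $t$ a selector chooses a prompt $q_t$, and only that prompt is rolled out. As in [1], the learning signal is measured by the reward variance $S(d)=d(1-d)$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big[\max_qS(d_t(q))-S(d_t(q_t))\Big].$$

Let $J$ be the largest integer with $2^{J+1}\le L$. Use the checkpoints (5), replacing $t_j$ by $\max(t_j,1)$ and also storing $\pi_1$. Put $\sigma_j^2=2^{j+4}/L$ and $\lambda=\log(2T^5)$. Let $n_j(t,q)$ count the visits to $q$ during $[t_j,t)$.

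For each $j$, take the clipped average of $X_u(t_j,t_{j+1})$ over those visits, with bound $\sigma_j^2$. An empty average is $0$. Let $\hat d_t(q)$ be the sum of these averages, projected onto $[0,1]$. The selector maximizes
$$S(\hat d_t(q))+w_t(q),\qquad w_t(q)=L^{-1/2}+3\sum_{j=0}^J\sigma_j\sqrt{\frac{\lambda}{n_j(t,q)+1}}.\tag{7}$$

## 4 Main Results

**Every additional checkpoint improves the exponent.**

**Theorem 4.1** (Checkpoint–accuracy trade-off; proof in Appendices B.1 and E). *Fix $m\ge0$ and put*
$$\varepsilon_m^2=L^{-(m+1)/(m+2)}.$$
*There are constants $c_m,C_m>0$ such that the following hold for all sufficiently large $L$.*

*(a) On every instance in $\mathcal D_L$, the nested ladder satisfies $\mathbb E(\hat d_t-d_t)^2\le C_m\varepsilon_m^2$ for all $t>L$. Given $T>L$ and $\delta\in(0,1)$, its clipped version satisfies, with probability at least $1-\delta$,*
$$\max_{L<t\le T}|\hat d_t-d_t|\le C_m\varepsilon_m\sqrt{\log(T/\delta)}.$$

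*(b) For every estimator with $m$ checkpoints and a deterministic schedule fixed in advance, some instance in $\mathcal D_L$ has*
$$\max_{L<t\le2L}\mathbb E(\hat d_t-d_t)^2\ge c_m\varepsilon_m^2.$$

*(c) For every estimator with $m$ checkpoints, even with a randomized and data-dependent schedule, some instance in $\mathcal D_L$ has, with probability at least $1/2$,*
$$\max_{L<t\le2L}|\hat d_t-d_t|\ge c_m\varepsilon_m/\sqrt{\log L}.$$

By (a) and (b), root mean squared error $\varepsilon$ with a fixed schedule requires $\Theta_m(\varepsilon^{-2-2/(m+1)})$ training rollouts per unit of drift. This is $\varepsilon^{-4}$ for replay, $\varepsilon^{-3}$ with one checkpoint and $\varepsilon^{-8/3}$ with two. In particular, no replay correction improves on the worst-case rate of a plain average.

The lower bound views a schedule as an electrical network on the time steps. Scoring a new rollout under checkpoints $a<b$ adds conductance $1/(b-a)$ between them. We show that with $m$ checkpoints, every window of length $4^m\rho^{m+1}$ contains a step whose resistance to the past is $\Omega_m(\rho)$. The trainer can then hide a change of order $\sqrt{\rho/L}$ in the difficulty at that step.

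**One formula gives the limit for every drift profile.** Fix a step $t$ and a nondecreasing sequence $D_1,D_2,\ldots$ in $[0,1]$ with $D_t=1$. Let $\mathcal C_t(D)$ be the class of instances in which, for each $k$ with $D_k<1$,
$$\chi^2(\pi_s\|\pi_u)\le D_k\quad\text{almost surely for all }s,u\in[t-k,t].$$
The value $D_k=1$ imposes no constraint. Put $K=\min\{k:D_k=1\}$.

**Theorem 4.2** (Unlimited memory; proof in Appendices B.2 and F). *Over estimators with any number of checkpoints,*
$$\inf_{\hat d_t}\ \sup_{\mathcal C_t(D)}\mathbb E(\hat d_t-d_t)^2\ \asymp\ \Lambda:=\sum_{k\ge1}\frac{D_k}{k(k+1)},$$
*with universal constants. The upper bound needs only $O(\log K)$ checkpoints. Over $\mathcal D_L$, the minimax mean squared error at any step $t>L$ is $\Theta(L^{-1}\log L)$.*

Section 2 gave error $O(1/L)$ for policies fixed in advance. Under diffusive drift, training on the rollouts therefore costs a logarithmic factor that no amount of storage removes.

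**Checkpoints also improve selection.**

**Theorem 4.3** (Selection regret; proof in Appendix G). *Let $2\le N\le L\le T$ and $L\ge5$, and let every prompt satisfy (1). There are universal constants $c,C>0$ such that:*

*(a) The selector (7) uses $O(\log L)$ checkpoints and has $\mathrm{Reg}_T\le CT\sqrt{N/L}\,\log^{3/2}T$.*

*(b) Every selector, with any number of checkpoints, has $\mathrm{Reg}_T\ge cT\sqrt{N/L}$ on some instance.*

*(c) Every replay selector has $\mathrm{Reg}_T\ge cT(N/L)^{1/4}$ on some instance.*

## 5 Conclusion

When a policy is trained on the rollouts used to evaluate it, the worst-case accuracy of difficulty estimation depends on how many past policies are kept. Under diffusive drift we found this dependence for every fixed number of checkpoints, the limit with unlimited storage, and a near-optimal selection rule.

The lower bounds are minimax statements. They use a constructed trainer on a continuous response space, so they do not contradict the empirical gains in [1]. They concern access to rollout likelihoods, and do not cover extra evaluation rollouts, averaged model weights or inspection of model internals. Theorem 4.1 concerns the worst step, and its constants depend on $m$. We have not determined the trade-off for time-averaged error, or its sharp form when $m$ grows with $L$.

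---

# Appendix

## A Related Works

**Difficulty Estimation.** Bayesian and Kalman trackers follow a prompt's reward history [10, 11]. FADE [12] also shares information between prompts, and gives a square-root error lower bound for exponential moving averages under random-walk drift. DARE [1] uses policy likelihoods, which is the access studied here. Our lower bounds apply to all estimators with that access.

**Reusing Training Data.** Ying et al. [3] identify the bias caused by evaluating a policy on its own replay buffer. Montenegro et al. [4] control it by a covering argument over policy parameters, and note the cost of storing old policies.

The closest work is that of Jia, Imai and Li [2]. They prove consistency and asymptotic normality for a telescoping estimator that stores all policies. They assume a lower bound on action probabilities and one-step changes that decay faster than $1/t$. Our estimators are sparse, multiscale versions of theirs. The finite-sample minimax rates and the memory lower bound are, to our knowledge, new.

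**Multilevel and Dynamic Estimation.** Hierarchies of differences appear in multilevel Monte Carlo [6], nested variance reduction [7], robust streaming [8] and dynamic trace estimation [9]. The nested reference points of [7] are a precedent for Section 3.2.

Gokhale et al. [5] track a sequence with step sizes $\alpha_i$ at leading cost $\widetilde O(\varepsilon^{-2}\sum_i\alpha_i)$. With $\alpha_i=L^{-1/2}$ and a constant budget per step, that bound corresponds to squared error $\widetilde O(L^{-1/2})$, the first row of Table 1. The later rows use the drift bound at longer lags.

**Online Data Selection.** Prompt selection has been analyzed as a non-stationary bandit [13]. The block argument in Appendix G follows Besbes et al. [14], adapted to learners that observe likelihoods.

**Tools.** We use a Catoni-type truncation [15], the two-point method [16], and the energy description of effective resistance [17].

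## B Proofs of the Upper Bounds

**Lemma B.1.** *Let $X_u$ be $\mathcal F_{u+1}$-measurable. Let $\iota_u\in\{0,1\}$ be $\mathcal F_u$-measurable, with $\sum_u\iota_u\le n$. Suppose that when $\iota_u=1$, the variable $X_u$ has conditional mean $\mu_u$ and conditional second moment at most $\sigma^2$. Let $\bar X_u$ be $X_u$ clipped to $[-\beta,\beta]$, where $\beta=\sigma\sqrt{n/\lambda}$. With probability at least $1-2e^{-\lambda}$,*
$$\Big|\sum_u\iota_u(\bar X_u-\mu_u)\Big|\le2\sigma\sqrt{n\lambda}.$$

*Proof.* For all real $x$, we have $\exp(\operatorname{clip}(x,-1,1))\le1+x+x^2$. Hence
$$\exp\Big(\sum_{u\le t}\iota_u\big[(\bar X_u-\mu_u)/\beta-\sigma^2/\beta^2\big]\Big)$$
is a supermartingale. By Markov's inequality, the sum in the lemma exceeds $\beta\lambda+n\sigma^2/\beta=2\sigma\sqrt{n\lambda}$ with probability at most $e^{-\lambda}$. Apply the same argument to $-X_u$. ∎

### B.1 Proof of Theorem 4.1(a)

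Take $L$ large enough that $2\ell_m\le L$. For $t>L$, every numerical argument of $A$ in (4) is at least $2\ell_m$. All checkpoints used therefore exist, and all lags are at most $\ell_m<L$. The level $J(s)$ strictly increases along the recursion. So there are at most $m+1$ stages and $(m+1)^2$ rungs.

Suppose $\ell_j$ divides $s$ and $s-\ell_j<u\le s$. Then $a_{j+1}(u)=a_{j+1}(s)$, and also $a_j(u)=a_j(s)$ if $j\ge1$. By (3), for $j\ge1$ every term of $R_j(s)$ has conditional mean
$$d_{a_j(s)}-d_{a_{j+1}(s)}.$$
For $j=0$ this holds up to an error $|d_u-d_s|\le\sqrt{\rho/L}$. These differences telescope in (4) to $d_s$. Including the error $|d_t-d_s|\le\sqrt{\rho/L}$, the total approximation error is at most $(m+2)\sqrt{\rho/L}$.

For $j<m$, each term of $R_j(s)$ has conditional second moment at most $4\ell_{j+1}/L=4\rho\ell_j/L$. The same bound holds for $j=m$, because the second moment is at most $2$ and $\rho\ell_m\ge L$. By orthogonality of martingale differences, each centered rung has second moment at most $4\rho/L$. Minkowski's inequality gives
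$$\big(\mathbb E(\hat d_t-d_t)^2\big)^{1/2}\le4(m+1)^2\sqrt{\rho/L}.$$

For the clipped version, use $\sigma^2=4\rho\ell_j/L$, $n=\ell_j$ and $\lambda=\log(2(m+1)T/\delta)$. At most $(m+1)T$ rungs are used up to time $T$. By Lemma B.1, with probability at least $1-\delta$, each is within $4\sqrt{\rho\lambda/L}$ of its average conditional mean. Both claims follow because $\rho/L\le2\varepsilon_m^2$. ∎

### B.2 Upper Bound in Theorem 4.2

Note that $\Lambda\ge1/K$ and $\Lambda\ge D_1/2$. If $K\le2$, report $1/2$. Otherwise use (6) with the largest $J$ such that $2^{J+1}<K$.

The conditional means in (6) telescope to $d_{t_0}=d_{t-1}$, and $(d_t-d_{t-1})^2\le D_1\le2\Lambda$. The averaging intervals are disjoint, and the $j$th has length at least $2^{j-1}$. By (3) and (5), its terms have second moment at most $4D_{2^{j+2}}$ if $j<J$, and at most $2$ if $j=J$. Thus
$$\mathbb E(\hat d_t-d_{t-1})^2\le8\sum_{j<J}2^{-j}D_{2^{j+2}}+4\cdot2^{-J}.$$
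Monotonicity of $D$ gives
$$2^{-j}D_{2^{j+2}}\le8\sum_{2^{j+2}\le k<2^{j+3}}\frac{D_k}{k(k+1)}.$$
Also $4\cdot2^{-J}\le16/K$. Hence $\mathbb E(\hat d_t-d_{t-1})^2\le80\Lambda$, and $\mathbb E(\hat d_t-d_t)^2\le164\Lambda$. ∎

## C A Hard Family of Trainers

All the lower bounds use one construction. The log-likelihood of an unseen response follows a random walk, plus a small signal that depends on whether the response is correct. Once a response has been sampled, its likelihood stops changing.

Fix a horizon $T$, variances $v_1=1$ and $v_2,\dots,v_T\ge0$, and a path $x\in[-3/4,3/4]^T$. Put
$$x_0=0,\qquad V(a,b)=\sum_{a<s\le b}v_s,\qquad h_y(x)=\log(1+yx).$$
Call the path *admissible* if $|x_u|\le1/2$ for all $u$, and $(x_b-x_a)^2\le V(a,b)$ for all $1\le a<b\le T$. The second inequality then also holds for $a=0$.

A *label* is a pair $(y,g)$. Under the reference law, $y$ is a uniform sign and $g_s\sim\mathcal N(0,v_s)$ for $s\le T$, all independent. Define densities relative to this law by
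$$P_u(y,g)=(1+yx_u)\exp\Big(\sum_{s\le u}(g_s-v_s/2)\Big).$$

The response space is $\{1,\dots,M\}\times[0,1)$ with its uniform probability measure. We identify it with $[0,1)$ cut into $M$ equal *cells*. Let $\Phi$ be a measurable map taking the uniform law on $[0,1)$ to the reference law of labels. Draw independent uniform shifts $z_1,\dots,z_M\in[0,1)$, hidden from the estimator. The response $(i,w)$ has label $\Phi(w+z_i\bmod1)$, and it is wrong exactly when $y=1$.

Let $s_i$ be the first step at which cell $i$ is sampled. For a response $o$ in cell $i$, the trainer sets
$$\pi_u(o)=P_{\min(u,s_i)}(\text{label of }o).\tag{8}$$
This depends only on rollouts before step $u$, and every cell always has mass $1/M$. After step $T$ the policy stays fixed.

**Lemma C.1.** *If $x$ is admissible, $1\le a<b\le T$ and $V(a,b)\le1/4$, then both $\chi^2(\pi_a\|\pi_b)$ and $\chi^2(\pi_b\|\pi_a)$ are at most $4V(a,b)$.*

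*Proof.* Write $V=V(a,b)$. Direct integration gives
$$1+\chi^2(P_a\|P_b)=\Big(1+\frac{(x_a-x_b)^2}{1-x_b^2}\Big)e^{V}\le e^{7V/3}\le1+4V.$$
The last step uses convexity and $e^{7/12}<2$. The reverse divergence has $x_a$ in the denominator and obeys the same bound. Finally, $\chi^2(\pi_a\|\pi_b)$ is the average over cells of $\chi^2(P_{\min(a,s_i)}\|P_{\min(b,s_i)})$, and stopping at $s_i$ can only reduce $V$. ∎

In particular, the instance lies in $\mathcal D_L$ if $x$ is admissible and $v_s\le1/(4L)$ for $s\ge2$.

**The ideal experiment.** In this experiment the target at step $u$ is $(1+x_u)/2$. After choosing $H_u$ and reporting its estimate, the estimator observes a sign $y$ with probability $(1+yx_u)/2$. For every pair $a<b$ of consecutive elements of $\{0\}\cup H_u$, it also observes
$$Z_{u,a,b}\sim\mathcal N\big(h_y(x_b)-h_y(x_a),\,V(a,b)\big),\tag{9}$$
with independent noises.

**Lemma C.2.** *Every estimator for (8) induces a randomized estimator for the ideal experiment with the same checkpoint budget. If the first has a fixed schedule, the second has the same schedule. For every $x$, the two can be coupled to agree with probability at least $1-T^2/M$. Moreover, $|d_u-(1+x_u)/2|\le T/M$.*

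*Proof.* The sampled cells are independent and uniform, so some cell repeats with probability at most $T^2/M$.

Suppose $O_u=(i,w)$ falls in a new cell. Then $z_i$ is uniform and independent of the past. The point $w+z_i\bmod1$ has density $P_u\circ\Phi$ whatever the value of $z_i$. Hence $w$ is uniform and independent of the label, and the identity of the response can be simulated by private randomness.

Under $P_u$, the sign has the stated law, and independently $g_s\sim\mathcal N(v_s,v_s)$ for $s\le u$. Take successive differences of the scores $\log\pi_a(O_u)$ for $a\in H_u$, starting from $\log P_0=0$. Subtracting the known values $V(a,b)/2$ gives exactly (9), and this transformation is invertible.

Later scores of $O_u$ add nothing. If $a\le u$ is held later, then $a\in H_u$ by (2). If $a>u$, then $\pi_a(O_u)=\pi_u(O_u)$ by (8).

The last claim holds because at most $T$ cells have been sampled, and every other cell has failure rate $(1+x_u)/2$. ∎

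We may assume that estimates lie in $[0,1]$, so all losses are bounded. Taking $M$ large and averaging over the shifts turns a lower bound for admissible paths in the ideal experiment into one for a fixed instance. We work in the ideal experiment from now on.

**Lemma C.3.** *Let $x$ and $x'=x+\Delta f$ be admissible, where $0\le f\le1$ and $x$ is constant on $\{f\ne0\}$. Given $H_u$, the KL divergence between the laws of the step-$u$ observations under $x$ and $x'$ is at most*
$$\Delta^2\bigg(4\max_{a\in H_u}f(a)^2+2\sum_{\substack{a<b\text{ consecutive}\\ \text{in }H_u}}\frac{(f(b)-f(a))^2}{V(a,b)}\bigg),\tag{10}$$
*with the convention $0/0=0$.*

*Proof.* The sign contributes at most its $\chi^2$-divergence, which is at most $\frac43\Delta^2f(u)^2$. Let $x^\circ$ be the constant value of $x$ on $\{f\ne0\}$, and put $f(0)=0$. For every $a$,
$$h_y(x'_a)-h_y(x_a)=h_y(x^\circ+\Delta f(a))-h_y(x^\circ).$$
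Since $|h_y'|\le2$ on $[-1/2,1/2]$, the mean in (9) moves by at most $2|\Delta|\,|f(b)-f(a)|$. That pair contributes at most $2\Delta^2(f(b)-f(a))^2/V(a,b)$. For the pair with $a=0$, use $V(0,b)\ge1$. ∎

We also use the **two-point bound**. Suppose two paths have $|x_t-x_t'|=\Delta$, and their observations up to step $t$ have KL divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Under one of them, any estimate of $(1+x_t)/2$ therefore errs by at least $\Delta/4$ with probability at least $1/4$. Its mean squared error is then at least $\Delta^2/64$.

## D Every Checkpoint Schedule Has a Weak Step

All intervals in this section are intervals of integers. A *schedule on a window* is a sequence of finite sets $H_u\subseteq(-\infty,u]$, indexed by the steps of the window, with $u\in H_u$ and $H_{u+1}\subseteq H_u\cup\{u+1\}$. For $f:\mathbb Z\to[0,1]$, put
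$$e_u(f)=(f(u)-f(u-1))^2+\sum_{\substack{a<b\text{ consecutive}\\ \text{in }H_u}}\frac{(f(b)-f(a))^2}{b-a}.$$
The first term controls the drift caused by $f$, and the second controls how visible $f$ is to the estimator.

A *rise on* $(p,t]$ is a function $f:\mathbb Z\to[0,1]$ that equals $0$ on $(-\infty,p]$ and $1$ on $[t,\infty)$. Its *energy* is $\sum_{p<u\le t}e_u(f)$. Moving the left endpoint earlier does not change the energy.

The rise is *clean* if $f=1$ on $H_t$. In that case $f=1$ on $H_u\cup\{u-1\}$ for every $u>t$. So a clean rise stays clean, with the same energy, when its right endpoint moves later.

**Lemma D.1.** *Let $\rho\ge1$ be an integer, and put $n_m=4^m\rho^{m+1}$. For every schedule with $|H_u|\le m+1$ on a window $(p,p+n_m]$, at least one of the following holds.*

*(A) There is a clean rise on the window with energy at most $20^m/\rho$.*

*(B) We have $m\ge1$, and there is a rise on a subwindow of length at most $n_{m-1}$ with energy at most $20^m/\rho$.*

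*Proof.* We use induction on $m$. For $m=0$ we have $H_u=\{u\}$, and the linear rise over $\rho$ steps is clean with energy $1/\rho$.

Let $m\ge1$. Write $n=n_{m-1}$ and $B=20^{m-1}$, and suppose (B) fails. We construct clean rises on consecutive pieces of the window and then combine them.

**Claim.** *For each $r\in[p,p+\rho n)$, there are $r'\in(r,r+(\rho+2)n]$ and a clean rise on $(r,r']$ with energy at most $20Bn/(r'-r)$.*

All these steps lie in the window, because $(2\rho+2)n\le n_m$. Let $t^*$ be the last step in $[r+n,\,r+(\rho+2)n]$ at which some index $a\le r+n$ is held. Such a step exists, since $r+n\in H_{r+n}$. Fix such an $a\in H_{t^*}$ and put $\ell=t^*-r$. The index $a$ is held throughout $[r+n,t^*]$.

*Case 1: $\ell<3n$.* By maximality of $t^*$, the set $H_{t^*+1}$ contains no index $\le r+n$. Let $f$ increase linearly from $0$ at $r$ to $1$ at $r+n$. It is a clean rise on $(r,r']$, where $r'=t^*+1$.

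Since $f$ is nondecreasing with slope at most $1/n$, each pair in $H_u$ costs at most $1/n$ times the increment of $f$ across it. Hence $e_u(f)\le2/n$. As $r'-r\le3n$, the energy is at most $6\le18n/(r'-r)$.

*Case 2: $\ell\ge3n$.* On the window $(t^*-n,t^*]$, the sets $H_u\setminus\{a\}$ form a schedule with at most $m$ elements each. The induction hypothesis gives a rise $f$ on a subwindow of some length $k\le n$, with energy at most $B/\rho$ for the reduced schedule.

Now restore $a$. The function $f$ vanishes at all indices $\le t^*-n$, including $a$. So the only new pair that can cost anything joins $a$ to its successor, and only if that successor exceeds $t^*-n$. This pair costs at most $1/(t^*-n-a)\le1/(\ell-2n)$. The energy for the original schedule is therefore at most
$$\frac B\rho+\frac{k}{\ell-2n}.\tag{11}$$

If the induction hypothesis gave alternative (B), then $k\le n_{m-2}\le n/\rho$. So (11) is at most $(B+1)/\rho$, and (B) holds for the original schedule, contrary to assumption. Hence it gave alternative (A): we have $k=n$, and $f=1$ on $H_{t^*}\setminus\{a\}$.

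If $\ell=(\rho+2)n$, then (11) again equals $(B+1)/\rho$, which gives the same contradiction. So $\ell<(\rho+2)n$, and maximality of $t^*$ gives $a\notin H_{t^*+1}$. Thus $f$ is a clean rise on $(r,r']$ with $r'=t^*+1$, and $e_{r'}(f)=0$.

Since $\ell+1\le3\rho n$ and $\ell-2n\ge(\ell+1)/4$, the bound (11) is at most $(3B+4)n/(r'-r)$. This proves the claim.

**Combining the pieces.** Apply the claim repeatedly from $r_0=p$, stopping at the first $r_I\ge p+\rho n$. This gives clean rises $f_i$ on $(r_{i-1},r_i]$ for $1\le i\le I$. Set
$$f=\sum_i\theta_if_i,\qquad\theta_i=\frac{r_i-r_{i-1}}{r_I-p}.$$
Let $u\in(r_{i-1},r_i]$. On $H_u\cup\{u-1\}$, every earlier $f_j$ equals $1$, because it is clean, and every later $f_j$ equals $0$. Hence $e_u(f)=\theta_i^2e_u(f_i)$. The function $f$ is a clean rise on $(p,r_I]$, with energy at most
$$\sum_i\theta_i^2\frac{20Bn}{r_i-r_{i-1}}=\frac{20Bn}{r_I-p}\le\frac{20^m}\rho.$$
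So (A) holds. ∎

## E Proof of the Lower Bounds in Theorem 4.1

Take $T=2L$, $\rho=\lceil L^{1/(m+2)}\rceil$ and $v_s=1/(4L)$ for $s\ge2$. In this section $c$ and $C$ depend only on $m$. For large $L$ we have $n_m\le CL/\rho\le L$. By Lemma D.1, every schedule has a step $\tau\in(L,L+n_m]$ and a rise $f$ on $(L,\tau]$ with
$$\sum_{L<u\le\tau}e_u(f)\le20^m/\rho.\tag{12}$$

### E.1 Fixed Schedules

Here $\tau$ and $f$ are deterministic. Compare the paths $0$ and $\Delta f$, where $\Delta^2=c\rho/L$. By Cauchy–Schwarz and (12),
$$\Delta^2(f(b)-f(a))^2\le\Delta^2(b-a)20^m/\rho.$$
So both paths are admissible when $c$ is small.

Steps up to $L$ contribute no KL divergence. By (10) and (12), the remaining steps up to $\tau$ contribute at most
$$\Delta^2\big(4n_m+8L\cdot20^m/\rho\big)\le C\Delta^2L/\rho.$$
This is at most $1/2$ for small $c$. The two-point bound proves (b), since $\rho/L\ge\varepsilon_m^2$. ∎

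### E.2 Data-Dependent Schedules

Now $\tau$ and $f$ depend on the observations, so we cannot fix two paths in advance. We instead draw the path at random, and show that its posterior is spread out along whichever direction $f$ the schedule leaves open.

**The prior.** Put $x_u=0$ for $u\le L$. For $L<u\le2L$, let the increments $x_u-x_{u-1}$ be independent centered Gaussians of variance $1/(24L\log L)$. When generating observations, clip $x$ to $[-3/4,3/4]$. For each $a<b$,
$$\mathbb P\big((x_b-x_a)^2>(b-a)/(4L)\big)\le2L^{-3}.$$
If none of these events occurs, then also $x_b^2=(x_b-x_L)^2\le1/4$ for all $b$. A union bound shows that $x$ is admissible with probability $1-O(1/L)$.

**The stopped experiment.** Condition on the estimator's private randomness. The bounds below are uniform in it. Let $\tau$ be the first step after $L$ for which a rise satisfying (12) exists. Choose that rise $f$ by a fixed rule from the schedule up to $\tau$.

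Let $\mathbf Z$ be the observations before step $\tau$. They determine $\tau$, $f$ and $\hat d_\tau$. The joint density $F(x,\mathbf Z)$ is the prior density times the sign probabilities and the Gaussian densities (9) of those observations.

Call $(x,\mathbf Z)$ *good* if $x$ is admissible and every $Z_{u,a,b}$ in $\mathbf Z$ is within $2\sqrt{V(a,b)\log L}$ of its mean. There are at most $2L(m+1)$ such variables, and each fails this condition with probability at most $2L^{-2}$. So the pair is good with probability $1-O(1/L)$.

**Curvature along $f$.** Fix a good pair, and put
$$U(\alpha)=-\log F(x+\alpha f,\mathbf Z),\qquad|\alpha|\le1/4.$$
No clipping occurs in this range. Only the prior and the steps after $L$ depend on $\alpha$. We bound their contributions to $U''$ in turn.

By (12), the prior contributes
$$24L\log L\sum_u(f(u)-f(u-1))^2\le C\frac{L\log L}{\rho}.$$
Each sign contributes at most $16$.

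A Gaussian observation $Z=Z_{u,a,b}$ with variance $V=V(a,b)$ contributes the second derivative of $(Z-\phi(\alpha))^2/(2V)$, where
$$\phi(\alpha)=h_y(x_b+\alpha f(b))-h_y(x_a+\alpha f(a)).$$
For $k=1,2$, the map $(r,\xi)\mapsto r^kh_y^{(k)}(\xi+\alpha r)$ is Lipschitz on $[0,1]\times[-1/2,1/2]$, uniformly in $|\alpha|\le1/4$. Admissibility therefore gives
$$|\phi'|,\,|\phi''|\le C\kappa,\qquad\kappa:=|f(b)-f(a)|+\sqrt V.$$
Because the pair is good, $|Z-\phi(\alpha)|\le2\sqrt{V\log L}+C\kappa$. The contribution is thus
$$\frac{\phi'^2-(Z-\phi)\phi''}{V}\le C\Big(\frac{(f(b)-f(a))^2}{V}+\log L\Big).$$

There are at most $(m+1)n_m$ such terms. Those with $a=0$ have $V\ge1$, and the others have $V=(b-a)/(4L)$. Summing with (12), and using $n_m\le CL/\rho$, we obtain
$$U''(\alpha)\le Q:=C\frac{L\log L}{\rho}\qquad\text{for }|\alpha|\le1/4.\tag{13}$$

**The posterior cannot concentrate.** For large $L$ we have $Q\ge16$. If $0\le\alpha\le Q^{-1/2}$, then (13) gives $U(\alpha)+U(-\alpha)-2U(0)\le1$. By the AM–GM inequality,
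$$F(x+\alpha f,\mathbf Z)+F(x-\alpha f,\mathbf Z)\ge2e^{-1/2}F(x,\mathbf Z)\ge F(x,\mathbf Z).$$
Integrating over $\alpha$ shows that every good pair satisfies
$$F(x,\mathbf Z)\le\sqrt Q\int_{\mathbb R}F(x+\alpha f,\mathbf Z)\,d\alpha.\tag{14}$$

Fix $\mathbf Z$, and decompose the space of paths into lines parallel to $f$. Since $f(\tau)=1$, the event $|\hat d_\tau-(1+x_\tau)/2|\le\varepsilon$ meets each line in an $\alpha$-interval of length $4\varepsilon$. By (14), the good points of that interval carry at most a fraction $4\varepsilon\sqrt Q$ of the line's mass. Integrating over the lines and over $\mathbf Z$ gives
$$\mathbb P\big(\text{good and }|\hat d_\tau-(1+x_\tau)/2|\le\varepsilon\big)\le4\varepsilon\sqrt Q.$$

Take $\varepsilon=1/(16\sqrt Q)$ and average over the private randomness. With probability at least $3/4-O(1/L)$, the path is admissible and the error at $\tau$ exceeds $\varepsilon$. For large $L$, some admissible path therefore has error above $\varepsilon$ somewhere in $(L,2L]$ with probability at least $2/3$.

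By Lemma C.2, some instance in $\mathcal D_L$ has error at least $\varepsilon/2$ somewhere in $(L,2L]$ with probability at least $1/2$. Since $\varepsilon\ge c\,\varepsilon_m/\sqrt{\log L}$, this proves (c). ∎

## F Proof of the Lower Bound in Theorem 4.2

We may let the estimator hold every checkpoint. Put $D_0=0$ and $\eta_k=D_k-D_{k-1}$. Then $\sum_{k\le t}\eta_k=1$, and exchanging sums gives $\Lambda=\sum_{k\le t}\eta_k/k\le1$.

Use Appendix C with horizon $t$ and $v_{t-k+1}=\eta_k/4$ for $1\le k<t$. Then $V(t-k,t)=D_k/4$ for $k<t$. By Lemma C.1, admissible paths give instances in $\mathcal C_t(D)$. Define
$$f(u)=\frac1\Lambda\sum_{k=t-u+1}^t\frac{\eta_k}k,\qquad\Delta^2=\frac\Lambda{24}.$$
The function $f$ is nondecreasing, with $f(t)=1$. For $s=t-k+1\ge2$,
$$\frac{(f(s)-f(s-1))^2}{v_s}=\frac{4\eta_k}{k^2\Lambda^2}.\tag{15}$$
These terms sum to at most $4/\Lambda$. By Cauchy–Schwarz, $\Delta f$ is admissible.

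The pair $(s-1,s)$ in (15) is held at $k$ of the steps up to $t$. Hence the second term of (10), summed over those steps, is at most $8\Delta^2/\Lambda$. For the first term, Cauchy–Schwarz and $\sum_k\eta_k=1$ give
$$\sum_{u\le t}f(u)^2\le\frac1{\Lambda^2}\sum_{u\le t}\ \sum_{k=t-u+1}^t\frac{\eta_k}{k^2}=\frac1\Lambda.$$
The total KL divergence between the paths $0$ and $\Delta f$ is thus at most $12\Delta^2/\Lambda=1/2$. The two-point bound gives mean squared error $\Omega(\Lambda)$.

Finally, take $D_k=\min(1,k/L)$ and $t>L$. Then $\Lambda=L^{-1}\sum_{k\le L}1/k$ and $\mathcal D_L\subseteq\mathcal C_t(D)$. The instances just constructed have $v_s\le1/(4L)$ for $s\ge2$, so they lie in $\mathcal D_L$. Both bounds therefore apply to $\mathcal D_L$. ∎

## G Proof of Theorem 4.3

**Upper bound.** By (3) and (5), the terms at level $j<J$ have conditional second moment at most $4\cdot2^{j+2}/L=\sigma_j^2$. At level $J$ the bound is $2\le\sigma_J^2$. Their conditional mean is $d_{t_j}(q)-d_{t_{j+1}}(q)$, whose absolute value is at most $\sigma_j$.

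Apply Lemma B.1 to the first $n$ visits to $q$ in $[t_j,t)$, for each of the at most $T^4$ choices of $(t,q,j,n)$. With probability at least $1-1/T$, every clipped average is within $3\sigma_j\sqrt{\lambda/(n_j+1)}$ of its target. This includes the empty averages.

On that event, telescoping gives $|\hat d_t(q)-d_t(q)|\le w_t(q)$ for all $t$ and $q$. Since $S$ is $1$-Lipschitz on $[0,1]$, rule (7) incurs regret at most $2w_t(q_t)$ at step $t$.

Fix $j$, and split $[1,T]$ into the blocks $[i2^j,(i+1)2^j)$. There are at most $2T/2^j$ of them. The count $n_j(t,q_t)$ is at least the number of earlier visits to $q_t$ in the same block. If prompt $q$ is visited $\nu_q$ times in a block, then
$$\sum_{t\text{ in the block}}(n_j(t,q_t)+1)^{-1/2}\le\sum_q2\sqrt{\nu_q}\le2\sqrt{N2^j}.$$
Consequently,
$$\sum_{t\le T}\sigma_j(n_j(t,q_t)+1)^{-1/2}\le16T\sqrt{N/L}.$$
Multiply by $6\sqrt\lambda$ and sum over the $J+1\le\log_2L$ levels. The term $L^{-1/2}$ in (7) adds $2T/\sqrt L$, and the failure event adds at most $1$. This proves (a).

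**Lower bounds.** Give each prompt an independent copy of (8), with $v_s=1/(4L)$ for $s\ge2$. The proof of Lemma C.2 applies unchanged, with observations now coming only from the selected prompt.

Divide time into blocks of $3n\le T$ steps. In each complete block, choose a special prompt uniformly and independently. Its path in that block is $1/4-\Delta f$. Here $f$ increases linearly from $0$ to $1$ over $n$ steps, stays at $1$ for $n$ steps, and returns linearly to $0$ over $n$ steps. All other path values equal $1/4$.

Each path has range at most $\Delta$ and slope at most $\Delta/n$. It is therefore admissible if
$$\Delta\le1/4,\qquad\Delta^2\le n/(4L).\tag{16}$$
Since $S((1+x)/2)=(1-x^2)/4$, missing the special prompt during the middle $n$ steps costs at least $\Delta/16$ per step.

Fix a block, and condition on the special prompts of earlier blocks. Let $\mathbb P_q$ be the law of the observations up to the end of the block when $q$ is special. Let $\mathbb P_0$ be the law when no prompt is special in this block. By (10) and Cauchy–Schwarz, each visit to $q$ within the block contributes KL divergence at most
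$$\gamma=\begin{cases}\Delta^2(4+16L/n)&\text{for any schedule},\\ 4\Delta^2&\text{for replay}.\end{cases}$$
The chain rule gives $\sum_q\mathrm{KL}(\mathbb P_0\|\mathbb P_q)\le3n\gamma$.

Suppose $n\gamma\le N/24$. By the Pinsker and Jensen inequalities, the average over $q$ of the total variation distance between $\mathbb P_0$ and $\mathbb P_q$ is at most $1/4$. The expected fraction of middle steps spent on the special prompt is then at most $1/N+1/4\le3/4$. Each block therefore contributes regret at least $n\Delta/64$. There are at least $T/(6n)$ complete blocks, so the regret is $\Omega(T\Delta)$.

For (b), take
$$n=\lfloor L/3\rfloor,\qquad\Delta^2=\frac{N}{500L}.$$
For (c), take
$$n=\lfloor\sqrt{NL}/3\rfloor,\qquad\Delta^2=\frac1{500}\sqrt{\frac NL}.$$
Both choices satisfy (16), $3\le3n\le T$ and $n\gamma\le N/24$. Averaging over the special prompts and the hidden shifts gives a fixed instance with the stated regret. ∎
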